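\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=0.9in]{geometry}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The restricted isometry constants of a graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the Laplacian $L$ of an arbitrary graph works as a sensing matrix. A vertex set $S$ of volume $s$ can always be enlarged to a set $T$ of volume at most $t$ so that the least singular value of the \emph{columns} of $L$ indexed by $T$ is at most $\sqrt{t/(t-s)}$ times that of the \emph{principal submatrix} on $S$. The constant is optimal, and on undirected graphs one set $T$ serves for all singular values at once. The lower restricted isometry constant is therefore governed by the spectral profile, with no square-root loss. We deduce that basis pursuit has the best possible noise sensitivity on every Laplacian, up to a constant factor and a small slack in sparsity, and that the least sparse singular value has a logarithmic bicriteria approximation. For directed graphs we obtain a bound on the time-averaged uniform mixing time which improves on both the spectral profile bound and the singular-value gap bound. The main comparison fails for every power $L^\alpha$ with $\alpha>1$.
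\end{abstract}

\section{Introduction}
The indicator vector of a cluster is almost annihilated by the graph Laplacian $L$. Lai and Mckenzie \cite{LM} turned this into a method for repairing an approximate cluster $\Omega$. They regard $L\one_\Omega$ as a noisy measurement of the sparse vector that records the mistakes in $\Omega$, and recover that vector by compressive sensing. The method depends on a restricted isometry property: $\|Lx\|$ must not be much smaller than $\|x\|$ when $x$ is sparse. They verify it for nearly regular graphs that are small perturbations of a union of nearly perfect expanders. They also report poor results on some nearest-neighbor graphs.

This suggests a question. \emph{Which feature of a graph does the restricted isometry constant of its Laplacian measure?} It helps to distinguish three ways of saying that a graph contains no small cluster.
\begin{enumerate}
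\item The \emph{conductance profile} is the least fraction of edge weight leaving a set of volume at most $s$.
\item The \emph{Dirichlet profile} $\lambda(s)$ is the least singular value of a principal submatrix $L_{SS}$ with $\vol(S)\le s$. On undirected graphs this is the well-studied spectral profile \cite{GMT,RST}. Cheeger's inequality ties it to conductance, with the loss of a square root.
\item The \emph{restricted isometry profile} $\sigma(s)$ is the least singular value of a column submatrix $L_S$ with $\vol(S)\le s$. This is the quantity that sparse recovery needs.
\end{enumerate}
It is elementary that $\lambda(s)\le\sigma(s)\le\sqrt{2\lambda(s)}$, so there seems to be a second square-root loss. Its cause is that $L_S$ sees the kink which a Dirichlet eigenvector has at the boundary of $S$. For general positive semidefinite matrices the loss is real, even if one allows a far larger support (Remark~\ref{rem:general}).

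Our main result is that for Laplacians the loss disappears once the support may grow a little:
\begin{equation}\label{eq:main}
\lambda(t)\ \le\ \sigma(t)\ \le\ \sqrt{\frac{t}{t-s}}\;\lambda(s)\qquad (s<t<\vol(V)).
\end{equation}
This holds for every connected weighted graph, and indeed for every irreducible finite Markov chain. The constant cannot be lowered for any $s$ and $t$.

We fix notation in \S\ref{sec:prelim}. In \S\ref{sec:hull} we introduce an algorithm, {\tt SandpileHull}, and use it to prove a version of \eqref{eq:main} for individual sets and for all singular values. In \S\ref{sec:recovery} we show that a lower restricted isometry bound alone makes basis pursuit stable. In \S\ref{sec:mixing} we show that $\int dr/(r\sigma(r))$ bounds the averaged uniform mixing time of any chain, reversible or not. In \S\ref{sec:powers} we find the form that \eqref{eq:main} takes for powers of $L$, and in \S\ref{sec:complexity} we approximate $\sigma$ in polynomial time. Earlier work is discussed in \S\ref{sec:literature}, and \S\ref{sec:models} treats geometric graphs and disordered flows. The extremal examples are in the appendix.

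\section{Preliminaries}\label{sec:prelim}
\subsection{Graph Notation and Definitions}
Let $G$ be a strongly connected directed graph on $V=[n]$, $n\ge2$, with weights $A_{ij}\ge0$. Loops are allowed. We assume that $G$ is Eulerian, so that $d_i:=\sum_jA_{ij}=\sum_jA_{ji}$, and call it \emph{undirected} if $A=A^\top$. Put $D=\operatorname{diag}(d_i)$, $P=D^{-1}A$ and $L=I-P$. Every irreducible chain, with stationary law $\pi$, arises in this way from $A_{ij}=\pi_iP_{ij}$. Write $\vol(S)=\sum_{i\in S}d_i$ and $v=\vol(V)$.

Norms, adjoints and singular values are weighted by degree:
\[
\ip{x}{y}=\sum_id_ix_iy_i,\qquad \|x\|^2=\ip{x}{x},\qquad \|x\|_1=\sum_id_i|x_i|.
\]
The adjoint $P^*=D^{-1}A^\top$ is the transition matrix of the reversed graph. Both $P$ and $P^*$ are contractions for $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$. We have
\[
\ip{\one}{Lx}=0,\qquad \ip{x}{Lx}=\tfrac12\sum_{i,j}A_{ij}(x_i-x_j)^2\ \ge\ \tfrac12\|Lx\|^2 .
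\]

For $\emptyset\ne S\subsetneq V$, let $L_S$ consist of the columns of $L$ indexed by $S$, and let $L_{SS}$ be the principal submatrix. Vectors and matrices indexed by $S$ are padded with zeros when necessary. By $\sigma_j(X)$ we mean the $j$-th \emph{smallest} singular value of $X$. Inequalities between vectors or matrices are entrywise. We shall often use that $|X|\le Y$ implies $\|X\|\le\|Y\|$, and that $L_{SS}^{-1}=\sum_{k\ge0}(P_{SS})^k\ge0$.

\subsection{Compressive Sensing}
We call $x$ \emph{$s$-sparse} if $\vol(\supp x)\le s$.

\begin{definition}
For $d_{\min}\le s<v$ let
\[
\sigma(s)=\min_{\vol(S)\le s}\sigma_1(L_S)=\min_{\substack{x\ne0\\ x\ s\text{-sparse}}}\frac{\|Lx\|}{\|x\|},
\qquad
\lambda(s)=\min_{\vol(S)\le s}\sigma_1(L_{SS}).
\]
\end{definition}

The restricted isometry constant \cite{FR} is $\delta_s=\max\{1-\sigma(s)^2,\ \bar\sigma(s)^2-1\}$, where $\bar\sigma(s)=\max_{\vol(S)\le s}\|L_S\|$. On a loopless graph $1\le\bar\sigma(s)\le2$, so only $\sigma(s)$ can degenerate. On a regular graph these are the usual unweighted notions, with $s$ measured in units of the degree. The same is true up to factors $1+o(1)$ for the nearly regular graphs of \cite{LM}. On irregular graphs the weights are necessary (Remark~\ref{rem:general}).

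\begin{lemma}\label{lem:trunc}
Let $z\in\R^n$, and suppose that $S=\{i:z_i>0\}$ is nonempty and proper. Then
\[
\|z_+\|\le \|(Lz)_+\one_S\|/\sigma_1(L_{SS}).
\]
If $z=|x|-a\one$ with $a\geq 0$, the numerator is at most $\|Lx\|$. Consequently, for all $x$ and all $d_{\min}\le r<v$,
\begin{equation}\label{eq:nash}
\|x\|\le\frac{\|Lx\|}{\lambda(r)}+\frac{\|x\|_1}{\sqrt r}.
\end{equation}
\end{lemma}
\begin{proof}
On $S$ we have $Lz_+\le Lz\le (Lz)_+$. Apply the nonnegative matrix $L_{SS}^{-1}$ and take norms. The second claim follows from $L|x|\le|x|-|Px|\le|Lx|$. For \eqref{eq:nash} take $a=\|x\|_1/r$. Then $\vol\{|x|>a\}\le r$ and $\|\min(|x|,a)\|^2\le a\|x\|_1$.
\end{proof}

\section{The {\tt SandpileHull} Algorithm}\label{sec:hull}
Suppose that we solve $Lx=f$ on $S$ with $x=0$ elsewhere. Since $\ip{\one}{Lx}=0$, the whole mass of $f$ reappears, with the opposite sign, on the boundary of $S$. If the boundary is small then $\|Lx\|$ is large. The remedy is to carry this mass away until its density is low. Algorithm~\ref{alg:hull} does so for $f=\one_S$. We then turn its output into a killing rate, which gives one \emph{linear} construction that works for every $f$.

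\begin{algorithm}[h]
\caption{{\tt SandpileHull}}\label{alg:hull}
\begin{algorithmic}
\State {\bfseries Input:} A nonempty set $S$ of volume $s$, and $t\in(s,v)$.
\State (1) Put $\theta=s/(t-s)$, $b=\one_S-\theta\one_{V\setminus S}$ and $T=S$.
\State (2) Solve $Lw=b$ on $T$, with $w=0$ off $T$.
\State (3) If some $i\notin T$ has $(Pw)_i>\theta$, add all such $i$ to $T$ and return to (2).
\State {\bfseries Output:} $T$ and $w$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The set $T\supseteq S$ returned by {\tt SandpileHull} has $\vol(T)\le t$. If $G$ is undirected, then
\begin{equation}\label{eq:allj}
\sigma_j(L_{TT})\ \le\ \sigma_j(L_T)\ \le\ \sqrt{\frac t{t-s}}\;\sigma_j(L_{SS})\qquad\text{for all }1\le j\le|S|.
\end{equation}
If $G$ is directed, then \eqref{eq:allj} holds for $j=1$, and it holds for all $j$ with an extra factor $12$ on the right. In particular \eqref{eq:main} holds whenever $d_{\min}\le s<t<v$.
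\end{theorem}

\begin{remark}\label{rem:general}
No such result holds for general positive semidefinite matrices. Let $M=I-uu^\top$, where $u$ is a Euclidean unit vector with $u_1^2=1-\epsilon\geq 1/2$ and all other entries equal. Then $M_{11}=\epsilon$, but every unit vector $x$ with at most $n/2$ nonzero entries has $\|Mx\|_2^2=1-(u^\top x)^2\ge\epsilon/2$.

Nor can the degree weights be dropped. Take a star with center $a$, one edge $ab$ of weight $1$, and $N$ edges of weight $\epsilon$. The principal submatrix on $\{a,b\}$ becomes singular as $\epsilon\to0$. If $x$ is nonzero on $k\le N/2$ leaves, then it vanishes on at least $k+1$ leaves. In the unweighted norm the leaf rows therefore give $\|Lx\|_2^2\ge x_a^2+\sum(x_a^2+(x_i-x_a)^2)\ge\frac12\|x\|_2^2$, where the sum is over those $k$ leaves.
\end{remark}

The proof uses two lemmas.

\begin{lemma}\label{lem:hull}
{\tt SandpileHull} stops after at most $n$ rounds. Its output satisfies $\vol(T)\le t$ and $w>0$ on $T$. Moreover $Lw=1$ on $S$, $Lw=-\theta$ on $T\setminus S$, and $-\theta\le Lw\le0$ off $T$.
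\end{lemma}
\begin{proof}
The first two properties hold in the first round. Suppose that they hold in some round, and let $T'$ be the enlarged set. We have
\[
0=\ip{\one}{Lw}=s-\theta\vol(T\setminus S)-\sum_{i\notin T}d_i(Pw)_i\le s-\theta\vol(T'\setminus S).
\]
Thus $\vol(T')\le t<v$, and the next solution $w'$ is well defined. The vector $b-Lw$ is zero on $T$ and positive on $T'\setminus T$. Since $L_{T'T'}^{-1}\ge I$, it follows that $w'-w$ is nonnegative, and positive on $T'\setminus T$. So both properties persist. Every round but the last enlarges $T$. The claims about $Lw$ are step (2) and the stopping condition.
\end{proof}

Let $W$ be the diagonal matrix on $T$ with $W_{ii}=0$ on $S$ and $W_{ii}=\theta/w_i$ on $T\setminus S$. Put
\[
B=L_{TT}+W,\qquad Hx=Bx-Lx\quad(x\in\R^T).
\]
The choice of $W$ gives $Bw=\one_S$ and $B_{SS}=L_{SS}$. The vector $Hx\in\R^n$ equals $Wx$ on $T$ and $Px$ off $T$. In particular $H\ge0$, and $Hx$ vanishes on $S$. For $\mu>0$ define
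\[
R_0=\mu(\mu+L_{SS})^{-1},\qquad R_1=\mu(\mu+B)^{-1},\qquad R=\mu(\mu+L)^{-1}.
\]
As $R$ is an average of powers of $P$, we have $\|R\|\le1$.

\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item $0\le L_{SS}^{-1}\le B^{-1}$ and $0\le R_0\le R_1\le R$. Also $R_1^k\le\mu B^{-1}$ for every $k\ge1$.
\item If $f\in\R^S$, $x\in\R^T$ and $|x|\le B^{-1}|f|$, then $\|Hx\|^2\le\theta\|f\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\mu\ge0$, expand the inverse of $\mu+B=(1+\mu+W)-P_{TT}$ as a Neumann series. Its $(i,j)$ entry is a sum over walks from $i$ to $j$ in $T$. Each walk contributes its probability, times a factor $(1+\mu+W_{kk})^{-1}$ for every visit to a vertex $k$. Keeping only the walks in $S$ gives $(\mu+L_{SS})^{-1}$. For $\mu>0$, deleting $W$ and allowing all walks gives $(\mu+L)^{-1}$. This proves the first two chains of inequalities. Iterating the identity $\mu B^{-1}=R_1+R_1(\mu B^{-1})$ gives $\mu B^{-1}\ge R_1+\dots+R_1^k$.

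For part (2), let $F=HB^{-1}\ge0$. By Lemma~\ref{lem:hull}, $F\one_S=Hw=\one_S-Lw\le\theta$. Also $\ip{\one}{Fg}=\ip{\one}{g}$ for all $g\in\R^S$, because the range of $L$ is orthogonal to $\one$. Cauchy--Schwarz in each coordinate gives
\[
(Hx)^2\le(F|f|)^2\le(F\one_S)\,F(f^2)\le\theta F(f^2).
\]
Now take the inner product with $\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left inequality holds because $L_{TT}$ is obtained from $L_T$ by deleting rows. Write $\lambda_j=\sigma_j(L_{SS})$, and let $E_j\subseteq\R^S$ be spanned by the first $j$ right singular vectors of $L_{SS}$. For $f\in\R^S$ and $x=B^{-1}f$ we have $Lx=f-Hx$, and the two terms have disjoint supports. By Lemma~\ref{lem:linear},
\begin{equation}\label{eq:Lx}
\|Lx\|^2\le(1+\theta)\|f\|^2=\frac t{t-s}\|f\|^2 .
\end{equation}

\emph{The case $j=1$.} The nonnegative matrix $L_{SS}^{-1}$ attains its norm at some $f\ge0$. Then $x\ge L_{SS}^{-1}f\ge0$, so $\|x\|\ge\|f\|/\lambda_1$. Combine this with \eqref{eq:Lx}.

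\emph{Undirected graphs.} Here $B$ is self-adjoint and positive definite. For $f\in E_j$, restricting the following maximum to $z\in\R^S$ gives
\[
\ip{f}{x}=\max_{z\in\R^T}\bigl(2\ip{f}{z}-\ip{z}{Bz}\bigr)\ge\ip{f}{L_{SS}^{-1}f}\ge\|f\|^2/\lambda_j .
\]
Hence $\|x\|\ge\|f\|/\lambda_j$. By \eqref{eq:Lx}, $\|Lx\|\le\sqrt{1+\theta}\,\lambda_j\|x\|$ on the $j$-dimensional space $B^{-1}E_j$. The min-max principle gives \eqref{eq:allj}.

\emph{Directed graphs.} The variational formula is no longer available, and the vectors in $E_j$ change sign. We use resolvents with $\mu=4\lambda_j$. For $f\in E_j$,
\[
\|f-R_0f\|=\mu^{-1}\|R_0L_{SS}f\|\le\|f\|/4 .
\]
Lemma~\ref{lem:linear} gives $|2R_0-R_1|\le R_1\le R$, so $\|2R_0-R_1\|\le1$. Now put $x=R_1f$. Then
\[
\ip{f}{x}\ge2\ip{f}{R_0f}-\|f\|^2\ge\tfrac12\|f\|^2,
\]
so $\|f\|\le2\|x\|$. Moreover $Lx=(\mu f-Hx)-\mu x$ and $|x|\le B^{-1}|\mu f|$. Therefore
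\[
\|Lx\|\le\mu\sqrt{1+\theta}\,\|f\|+\mu\|x\|\le12\sqrt{1+\theta}\,\lambda_j\|x\|
\]
on the $j$-dimensional space $R_1E_j$.

Finally, for \eqref{eq:main} apply the case $j=1$ to a set attaining $\lambda(s)$. If its volume is less than $s$, the constant only improves.
\end{proof}

\begin{theorem}\label{thm:sharp}
For all $0<s<t$ and $c<\sqrt{t/(t-s)}$ there is an undirected weighted path with $\sigma(t)>c\,\lambda(s)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Since $\sigma(s)\ge\sigma(t)$, this also shows that no constant works at $t=s$.

\begin{corollary}
Let $d_{\min}\le s<t<v$, and let $\sigma'$ be the profile of a second graph $G'$ with Laplacian $L'$.
\begin{enumerate}
\item If $G'$ is the reversal of $G$, then $\sigma'(t)\le\sqrt{t/(t-s)}\,\sigma(s)$.
\item If $G$ and $G'$ are undirected with the same degrees, and $\ip{x}{L'x}\le\beta\ip{x}{Lx}$ for all $x$, then $\sigma'(t)\le\beta\sqrt{t/(t-s)}\,\sigma(s)$.
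\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\lambda'=\lambda$, and in the second $\lambda'\le\beta\lambda$. Apply \eqref{eq:main} to $G'$.
\end{proof}

So the restricted isometry profile is stable under degree-preserving spectral sparsification, although $\|Lx\|$ for an individual $x$ is not.

\begin{remark}
The upper constant also reduces to principal submatrices, for a simpler reason. Given a unit vector $x$ supported on $S$, let $T$ consist of $S$ and the vertices where $|Px|>\|x\|_1/(t-s)$. Then $\vol(T)\le t$ and $\|Lx\|^2\le\|L_{TT}\|^2+s/(t-s)$.
\end{remark}

\section{Using the profile for sparse recovery and cut improvement}\label{sec:recovery}
For general matrices, a lower restricted isometry bound does not make $\ell_1$ minimization work. With the matrix $M$ of Remark~\ref{rem:general} and $\epsilon$ small, it fails to recover the first coordinate vector from noiseless data. For Laplacians the lower bound is enough, however small it is.

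\begin{theorem}\label{thm:bp}
Let $d_{\min}\le s$ and $2s<r<t<v$. Let $y=Lx^*+e$, where $x^*$ is $s$-sparse and $\|e\|\le\eta$. If $x^\#$ minimizes $\|x\|_1$ subject to $\|Lx-y\|\le\eta$, then
\[
\|x^\#-x^*\|\le\frac{K\eta}{\lambda(r)}\le K\sqrt{\frac t{t-r}}\;\frac{\eta}{\sigma(t)},
\qquad K=2+\frac{2\sqrt{rs}}{r-2s}.
\]
If $s\ge d_{\max}$, then every decoder, efficient or not, has error at least $\eta/\sigma(2s-d_{\max})$ on some such instance.
\end{theorem}

For example, the error is at most $11\eta/\sigma(4s)$. The number $4$ can be replaced by any number greater than $2$, at the cost of a larger constant.

\begin{proof}
Let $h=x^\#-x^*$ and $S=\supp x^*$. Feasibility gives $\|Lh\|\le2\eta$, and $\|x^\#\|_1\le\|x^*\|_1$ gives $\|h\|_1\le2\|h\one_S\|_1$. Let $a\ge0$ be minimal with $\vol\{|h|>a\}\le r$. Write $|h|=p+q$, where $p=(|h|-a)_+$ and $q=\min(|h|,a)$. Lemma~\ref{lem:trunc} gives $\|p\|\le2\eta/\lambda(r)$, and the minimality of $a$ gives $ar\le\|q\|_1$. From $\|p\|_1+\|q\|_1\le2\|p\one_S\|_1+2as$ we obtain
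\[
\|q\|_1\le\|p\one_S\|_1+2as\le\sqrt s\,\|p\|+\frac{2s}r\|q\|_1 .
\]
Since $\|q\|^2\le a\|q\|_1\le\|q\|_1^2/r$, it follows that $\|q\|\le\frac{\sqrt{rs}}{r-2s}\|p\|$. This proves the first inequality. The second is \eqref{eq:main}.

For the lower bound, take $h$ attaining $\sigma(2s-d_{\max})$, scaled so that $\|Lh\|=2\eta$. Splitting its support greedily, we can write $h=x-x'$ with $x$ and $x'$ both $s$-sparse. The data $y=L(x+x')/2$ are consistent with both. Any output is at distance at least $\|h\|/2$ from one of them.
\end{proof}

\begin{corollary}
Suppose that $\vol(\Omega\triangle C)\le s$ and $\|L\one_C\|\le\eta$. Compute $x^\#$ from $y=L\one_\Omega$, and put $C^\#=\{i:(\one_\Omega-x^\#)_i>1/2\}$. Then $\vol(C^\#\triangle C)\le4K^2\eta^2/\lambda(r)^2$.
\end{corollary}
\begin{proof}
Take $x^*=\one_\Omega-\one_C$ and $e=L\one_C$. At each misclassified vertex $|x^\#_i-x^*_i|\ge1/2$.
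\end{proof}

The reduction and the rounding are those of \cite{LM}. Here the graph may be directed, and no regularity or expander decomposition is assumed.

\section{Using the profile for mixing times}\label{sec:mixing}
On a directed graph the form $\ip{x}{Lx}$ does not see the directions of the edges. Bounds based on it therefore cannot detect that a drift speeds up the walk. The profile $\sigma$ can. For an integer $m\ge1$ and $d_{\min}\le s<v$, put
\[
\bar p_m(i,j)=\frac1m\sum_{k=m}^{2m-1}\frac{(P^k)_{ij}}{d_j},
\qquad
\I(s)=\int_{d_{\min}}^{s}\frac{dr}{r\,\sigma(r)} .
\]

\begin{theorem}\label{thm:mix}
For every graph $G$, directed or not, the following hold.
\begin{enumerate}
\item If $m\ge33\,\I(s)$, then $\bar p_m(i,j)\le32/s$ for all $i,j$.
\item If $m\ge33\,\I(3v/4)$, then $|v\,\bar p_m(i,j)-1|\le600\,\I(3v/4)/m$ for all $i,j$.
\item Conversely, if $\bar p_m(i,j)\le1/(2s)$ for all $i,j$, then $\sigma(s)\ge1/(4m)$.
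\end{enumerate}
\end{theorem}

\begin{remark}
Normalize $d_{\min}=1$ and fix $\beta>0$. By parts (1) and (3), the bound $\bar p_m\lesssim m^{-1/\beta}+1/v$ is \emph{equivalent} to $\sigma(r)\gtrsim r^{-\beta}$ for $r$ up to a constant fraction of $v$. Averaging over time is necessary. On the lazy directed $n$-cycle $\I(3v/4)$ has order $n$, whereas mixing at a fixed time takes order $n^2$ steps.
\end{remark}

\begin{proof}
Let $Y_m=\frac1m\sum_{k=0}^{m-1}P^k$. Then $LY_m=(I-P^m)/m$ has norm at most $2/m$. Put $r_k=s/4^{k+1}$, and let $J\ge0$ be minimal with $r_J<d_{\min}$. For $k<J$ put $m_k=\lceil8/\lambda(r_k)\rceil$. If $\|x\|_1\le1$, then \eqref{eq:nash} gives
\[
\|Y_{m_k}x\|\le\tfrac14\|x\|+r_k^{-1/2}.
\]
So $\|x\|\le2r_{k+1}^{-1/2}$ implies $\|Y_{m_k}x\|\le2r_k^{-1/2}$. Initially $\|x\|\le d_{\min}^{-1/2}\le2r_J^{-1/2}$. Hence $Q=\prod_{k<J}Y_{m_k}$ satisfies $\|Q\|_{1\to2}\le4/\sqrt s$. The reversed graph has the same profile $\lambda$, so also $\|Q\|_{2\to\infty}=\|Q^*\|_{1\to2}\le4/\sqrt s$.

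By \eqref{eq:main}, $1/\lambda(r_k)\le\sqrt2/\sigma(r)$ for $r\in[2r_k,4r_k]$, and these intervals are disjoint. Thus $Q^2$ is an average of $P^0,\dots,P^N$, where
\[
N=2\sum_{k<J}(m_k-1)\le\frac{16\sqrt2}{\ln2}\,\I(s)\le33\,\I(s).
\]
For $m\ge N$, comparing the coefficients of the powers of $P$ gives
\begin{equation}\label{eq:sandwich}
Q^2\sum_{k=m}^{2m-1-N}P^k\ \le\ \sum_{k=m}^{2m-1}P^k\ \le\ Q^2\sum_{k=m-N}^{2m-1}P^k .
\end{equation}
Note that $\|X\|_{1\to\infty}=\max_{i,j}|X_{ij}|/d_j$. Each of the $m+N\le2m$ terms on the right has $\|Q^2P^k\|_{1\to\infty}\le16/s$. This proves part (1).

For part (2) take $s=3v/4$ and write $\I=\I(s)$. Let $\Pi$ be the orthogonal projection onto constants, so that $\Pi_{ij}=d_j/v$. If $c$ is a volume median of $x$, then Lemma~\ref{lem:trunc} applied to $\pm(x-c\one)$ gives
\[
\|x-\Pi x\|\le\|x-c\one\|\le\|Lx\|/\lambda(v/2).
\]
By \eqref{eq:main}, $1/\lambda(v/2)\le\sqrt5/\sigma(r)$ for $r\in[5v/8,3v/4]$. Hence $1/\lambda(v/2)\le\sqrt5\,\I/\ln(6/5)\le12.5\,\I$. If $Z$ is a sum of $l$ consecutive powers of $P$, then $\|LZ\|\le2$ and $\Pi Z=l\Pi$, so $\|Z-l\Pi\|\le25\,\I$. Therefore
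\[
\|Q^2Z-l\Pi\|_{1\to\infty}=\|Q(Z-l\Pi)Q\|_{1\to\infty}\le\frac{64}{3v}\cdot25\,\I\le\frac{534\,\I}v .
\]
Using this with $l=m\pm N$ in \eqref{eq:sandwich}, we get $|v\,\bar p_m(i,j)-1|\le(N+534\,\I)/m$.

For part (3), let $x$ be an $s$-sparse unit vector. Then $\ip{x}{P^mY_mx}\le\|x\|_1^2/(2s)\le1/2$. Since $\|x-P^kx\|\le k\|Lx\|$, we obtain $1/2\le\ip{x}{x-P^mY_mx}\le2m\|Lx\|$.
\end{proof}

\section{Using powers of the Laplacian}\label{sec:powers}
In this section $G$ is undirected. Let $\sigma^{(\alpha)}(s)$ be the minimum of $\|L^\alpha x\|$ over $s$-sparse unit vectors $x$. For $0<\alpha\le1$, Jensen's inequality and \eqref{eq:main} give $\sigma^{(\alpha)}(2s)\le(\sqrt2\,\lambda(s))^\alpha$. In Euclidean space, smooth bump functions give a similar bound for every $\alpha$. On general graphs, $L$ itself is the last power for which it holds.

\begin{theorem}\label{thm:powers}
Let $\alpha\ge1$ and $k=\lceil\alpha\rceil$. For $d_{\min}\le s<t<v$,
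\[
\sigma^{(\alpha)}(t)\le2^k\lambda(s)^\alpha+k\,4^k\lambda(s)\sqrt{\frac s{t-s}} .
\]
Conversely, for all $0<s<t$ there are graphs with $\lambda(s)$ arbitrarily small and $\sigma^{(\alpha)}(t)\ge\frac1{18}\lambda(s)\sqrt{s/t}$. In particular, for $\alpha>1$ the ratio $\sigma^{(\alpha)}(t)/\lambda(s)^\alpha$ is unbounded for every fixed $t/s$.
\end{theorem}
\begin{proof}
Let $S$ attain $\lambda(s)$, and let $f\ge0$ be a unit eigenvector of $L_{SS}$ with eigenvalue $\mu=\lambda(s)$. Use the hull of $S$, for which $\theta\le s/(t-s)$, and put $x_j=R_1^jf$. By Lemma~\ref{lem:linear}, $x_k\ge R_0^kf=2^{-k}f$, and $\|Hx_j\|\le\mu\sqrt\theta$ for $j\geq1$. From $(\mu+L)x_j=\mu x_{j-1}-Hx_j$ we get
\[
x_k=R^kf-\mu^{-1}\sum_{j=1}^kR^{k-j+1}Hx_j .
\]
The spectrum of $L$ lies in $[0,2]$, so $\|L^\alpha R^k\|\le\mu^\alpha$ and $\|L^\alpha R\|\le2^{\alpha-1}\mu$. Thus $\|L^\alpha x_k\|\le\mu^\alpha+k2^{\alpha-1}\mu\sqrt\theta$. Dividing by $\|x_k\|\ge2^{-k}$ proves the upper bound. The examples are in Appendix~\ref{app:powers}.
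\end{proof}

\section{Computational Complexity}\label{sec:complexity}
{\tt SandpileHull} solves at most $n$ linear systems. We combine it with the following result of Raghavendra, Steurer and Tetali \cite{RST}. There are an absolute constant $c_0\ge1$ and a randomized polynomial-time algorithm which, given an undirected weighted graph and $d_{\min}\le s\le v/(2c_0)$, returns with high probability a nonzero $c_0s$-sparse vector $z$. Its Rayleigh quotient $\ip{z}{Lz}/\|z\|^2$ is at most $c_0\log(v/s)$ times the minimum over $s$-sparse vectors.

\begin{theorem}\label{thm:approx}
Let $G$ be directed or undirected, with integer weights, and let $d_{\min}\le s<v/(64c_0)$. In time polynomial in $v$ one can find, with high probability, a set $T$ such that
\[
\vol(T)\le64c_0s\qquad\text{and}\qquad\sigma_1(L_T)\le23c_0\log(v/s)\,\sigma(s).
\]
\end{theorem}

\begin{remark}
For general matrices, such an algorithm with \emph{any} finite approximation ratio would find an $O(s)$-sparse null vector whenever an $s$-sparse one exists. That problem is NP-hard under randomized reductions \cite{BGLR}.
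\end{remark}

\begin{proof}
Put $\ell=c_0\log(v/s)$, and let $m$ be the largest power of two with $(m-1)\ell\sigma(s)\le1$. Then $1/m\le2\ell\sigma(s)$. If $x$ has a zero entry, then summing along a path to that entry gives $\ip{x}{Lx}\ge\|x\|_\infty^2/(2n)$. Hence $\sigma(s)\ge1/(2nv)$, so we can try every candidate for $m$ and keep the best output.

Form the undirected bipartite graph on $V\times\{0,1\}$ with weight $d_i(Y_m)_{ij}$ between $(i,0)$ and $(j,1)$. Both copies of $i$ have degree $d_i$. The Rayleigh quotient of a vector $(z',z)$ is
\[
1-\frac{2\ip{z'}{Y_mz}}{\|z'\|^2+\|z\|^2}.
\]
If the unit vector $x$ attains $\sigma(s)$, then $(x,x)$ has quotient $\ip{x}{x-Y_mx}\le(m-1)\sigma(s)/2\le1/(2\ell)$. So the algorithm of \cite{RST} returns a $2c_0s$-sparse pair $(z',z)$ with quotient at most $1/2$. This forces $z\ne0$ and $\|Y_mz\|\ge\|z\|/2$.

Normalize $\|z\|=1$, and put $y=Y_mz$, $r=32c_0s$ and $a=\|y\|_1/r$. The set $S=\{|y|>a\}$ has volume at most $r$. Since $\|y\|_1\le\sqrt{2c_0s}$, we have $\|\min(|y|,a)\|\le1/4$, and so $\|(|y|-a)_+\|\ge1/4$. Lemma~\ref{lem:trunc} now gives
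\[
\sigma_1(L_{SS})\le4\|Ly\|\le8/m\le16\ell\sigma(s).
\]
Apply Theorem~\ref{thm:main} to $S$ with $t=2r$.
\end{proof}

\section{Comparison with Existing Literature}\label{sec:literature}
Lai and Mckenzie \cite[Appendix A]{LM} bound the restricted isometry constant from the spectral gaps of the clusters, and treat the edges between clusters as a perturbation. Recent work in the same line \cite{SK} still assumes that this perturbation is $o(1)$ in norm. These are sufficient conditions, whereas \eqref{eq:main} is two-sided and applies to every graph. The methods of \cite{RST} concern sparse minima of diagonally dominant quadratic forms. The matrix $L^*L$ need not be diagonally dominant, and the elementary passage from $L$ to $L^*L$ loses a square root. Theorem~\ref{thm:main} removes that loss. We know of no earlier inequality of the form \eqref{eq:main} or \eqref{eq:allj}.

In the continuum, $\sigma_1(L_S)^2$ corresponds to the first eigenvalue of a clamped plate, and $\sigma_1(L_{SS})$ to that of a membrane. Payne \cite{Pa} bounded the first by a multiple of the square of the second on convex planar domains. We enlarge the domain, and in exchange need no geometric hypothesis.

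The vector $w$ in Algorithm~\ref{alg:hull} is a classical object. It is the odometer of a divisible sandpile \cite{LP}, or the potential of a partial balayage \cite{GS}, and the iteration is Chandrasekaran's method \cite{Cha}. Similar obstacle problems are used for local clustering in \cite{FWY,CPW}, and to obtain compactly supported solutions of PDEs in \cite{COST}. Converting occupation counts into a killing rate is the idea behind the local stopping rules of Lov\'asz and Winkler \cite{LW}. Our contribution is to use the resulting operator to compare singular values. The truncation argument in Lemma~\ref{lem:trunc} is modeled on the standard passage from Faber--Krahn to Nash inequalities \cite{Gr,GMT}.

Theorem~\ref{thm:mix} should be compared with two known approaches. Goel, Montenegro and Tetali \cite{GMT} bound the uniform mixing time in continuous time by an integral like $\I$, with the least Rayleigh quotient of a sparse vector in place of $\sigma$. Their conclusion needs no averaging. Since $\|Lx\|\|x\|\ge\ip{x}{Lx}$, our integral is at most a constant times theirs, and it can be as small as its square root. Chatterjee \cite{Ch} introduced the gap $\gamma=\sigma_2(L)$ and showed that it governs empirical averages. See \cite{EL,Xu} for further developments, and Hermon \cite{He} for descriptions of relaxation times and of the reversible spectral profile by hitting times. The gap alone leads to an averaged mixing bound of order $\gamma^{-1}\log(v/d_{\min})$. Since $\sigma(r)\ge\gamma\sqrt{1-r/v}$, we have $\I(3v/4)\le2\gamma^{-1}\log(v/d_{\min})$. The next section gives a class of chains on which Theorem~\ref{thm:mix} has the right order and neither earlier bound does.

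\section{What is the Profile of Some Natural Models?}\label{sec:models}
We begin with geometric graphs.

\begin{theorem}
Let $G$ be an undirected graph on a subset of a metric space, with all edges of length at most $h$. Let $U_1\subseteq U_2$ be the sets of vertices within distance $\rho$ and $2\rho$ of a vertex $o$. If $s=\vol(U_2)<v/2$ and $s\le\beta\vol(U_1)$, then $\sigma(2s)\le\sqrt2\,\beta h^2/\rho^2$.
\end{theorem}
\begin{proof}
The vector $f_i=(2\rho-\operatorname{dist}(i,o))_+$ has $\ip{f}{Lf}\le h^2s$ and $\|f\|^2\ge\rho^2\vol(U_1)$. So $\lambda(s)\le\beta h^2/\rho^2$, and \eqref{eq:main} applies.
\end{proof}

This is the rate that smooth functions would give if $L$ approximated a differential operator pointwise, but no such approximation is assumed. By Theorem~\ref{thm:bp}, every decoder amplifies worst-case noise by a factor of at least order $\rho^2/(\beta h^2)$ at sparsity of order $s$. This is consistent with the difficulties on nearest-neighbor graphs reported in \cite{LM}.

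Next we consider a flow through a disordered ring. Let $\ell\ge3$ and $V=\mathbb Z_{\ell^2}\times\mathbb Z_\ell$, and call the cycles $\{k\}\times\mathbb Z_\ell$ \emph{layers}. Let $A=P$ be \emph{any} doubly stochastic matrix with the following properties, for some fixed $0<\kappa\le1$.
\begin{enumerate}
\item[(F1)] From each vertex, a step changes the layer index by $-1$, $0$ or $1$, and the mean change is at least $\kappa$.
\item[(F2)] $P_{ij}+P_{ji}\ge\kappa$ whenever $i$ and $j$ are neighbors in a layer.
\end{enumerate}

\begin{theorem}
Under (F1) and (F2), $\sigma(r)\ge\lambda(r)\ge\kappa^3r^{-2/3}/16$ for $1\le r\le3\ell^3/4$. The least $m$ with $\max_{i,j}|v\,\bar p_m(i,j)-1|\le1/2$ has order $\ell^2$.
\end{theorem}
\begin{proof}
Let $|S|\le r$. Let $f\ge0$ be supported on $S$, and put $u=(L_{SS}^*)^{-1}f\ge0$ and $E=\ip{u}{f}=\ip{u}{Lu}$. Since a nonnegative matrix attains its norm at a nonnegative vector, it suffices to prove that $\|u\|^2\le16\kappa^{-3}r^{2/3}E$.

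Let $g_k$ be the sum of $u_i^2$ over layer $k$. Call a layer \emph{thin} if it contains at most $r^{1/3}<\ell$ vertices of $S$. At most $r^{2/3}\le\frac56\ell^2$ layers are not thin. In a thin layer, every vertex is within $r^{1/3}$ steps of a zero of $u$. Cauchy--Schwarz and (F2) therefore give
\[
\sum_{k\text{ thin}}g_k\le2r^{2/3}E/\kappa,\qquad\text{and so}\qquad\min_kg_k\le12E/\kappa .
\]

Let $g_k^\pm=\sum u_i^2P_{ij}$, summed over $i$ in layer $k$ and $j$ in layer $k\pm1$, and put $F_k=g_k^+-g_{k+1}^-\le g_k$. By convexity, $L^*(u^2)\le2u\,L^*u=2uf$. Summing over consecutive layers gives $F_k-F_{k'}\le2E$ for all $k,k'$. Hence $\max_kF_k\le14E/\kappa$. By (F1), $g_k^+-g_k^-\ge\kappa g_k\ge\kappa g_k^+$, so $g_k^+\le F_k+(1-\kappa)g_{k+1}^+$. Taking maxima over $k$, we get
\[
\max_kg_k\le\kappa^{-1}\max_kg_k^+\le\kappa^{-2}\max_kF_k\le14E/\kappa^3 .
\]
Adding the thin layers and the at most $r^{2/3}$ other layers proves the claim.

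It follows that $\I(3v/4)\le24\kappa^{-3}\ell^2$, and Theorem~\ref{thm:mix} gives the upper bound on $m$. For the lower bound, the walk needs at least $\lfloor\ell^2/2\rfloor$ steps to reach the farthest layer.
\end{proof}

The test function $\cos(2\pi k/\ell^2)$ has Rayleigh quotient $O(\ell^{-4})$, and it shows that $\gamma=O(\ell^{-2})$. So the two earlier bounds in \S\ref{sec:literature} have order at least $\ell^4$ and $\ell^2\log\ell$ on these chains.

\begin{appendices}
\section{Extremal Examples}
\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Fix $0<\omega<s/2$ and an integer $N$ with $2\omega(N-1)>t$. For $0<\epsilon\le\omega$ take the path $a,b,1,2,\dots,N$ with weights
\[
A_{ab}=(s-\epsilon)/2,\qquad A_{b1}=\epsilon,\qquad A_{k,k+1}=\omega .
\]
The set $S=\{a,b\}$ has volume $s$, and testing with $\one_S$ gives $\lambda(s)\le\epsilon/s$. Let $x$ be a unit vector attaining $\sigma(t)$, with $x_b\ge0$, and let $\epsilon\to0$.

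By \eqref{eq:main}, $\|Lx\|\to0$. Every limit point of $x$ is therefore constant on $S$ and constant on the tail $\{1,\dots,N\}$. The tail has volume greater than $t$, so $x$ has a zero there. Hence $x\to s^{-1/2}\one_S$. For small $\epsilon$ the support of $x$ contains $S$, so it meets the tail in volume at most $t-s$. The zeros in the tail then have volume greater than $s>2\omega$, so there are at least two of them. Let $k_1<k_2$ be the first two.

Put $F_0=\epsilon(x_b-x_1)=(1+o(1))\epsilon/\sqrt s$, and $F_k=\omega(x_k-x_{k+1})$ for $1\le k<N$. Since $\sum_{k_1\le k<k_2}F_k=0$, some $k$ in this range has $F_k\le0$. The set $U=\{1,\dots,k\}$ contains exactly one zero of $x$, so $\vol(U)\le t-s+2\omega$. We have
\[
\ip{\one_S}{Lx}=F_0,\qquad\ip{\one_U}{Lx}=F_k-F_0\le-F_0 .
\]
Cauchy--Schwarz on the disjoint sets $S$ and $U$ gives
\[
\sigma(t)^2\ge F_0^2\Bigl(\frac1s+\frac1{t-s+2\omega}\Bigr)\ge(1-o(1))\,\frac{t+2\omega}{t-s+2\omega}\,\lambda(s)^2 .
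\]
It remains to choose $\omega$ small, and then $\epsilon$ small. \qed

\subsection{The lower bound in Theorem~\ref{thm:powers}}\label{app:powers}
Let $0<\epsilon\le1/2$. Take three blocks $C,X,Z$ of volumes $s,2t,2t$, each with any number of vertices. Let $A_{ij}$ depend only on the blocks of $i$ and $j$, also when $i=j$. The total weight is $\epsilon s$ between $C$ and $X$, $t$ between $X$ and $Z$, and zero between $C$ and $Z$. The remaining weight lies inside the blocks. Testing with $\one_C$ gives $\lambda(s)\le\epsilon$.

The matrix $L$ is the identity on vectors with mean zero on each block. Let $\mu\le2$ be its largest eigenvalue on block-constant vectors, and let $\varphi$ be a corresponding unit eigenvector. Testing with $\one_X-\one_Z$ gives $\mu\ge1$. The eigenvalue equations on $C$ and $Z$ give
\[
|\varphi_C|=\frac{\epsilon|\varphi_X|}{\mu-\epsilon},\qquad|\varphi_Z|=\frac{|\varphi_X|}{2\mu-1}.
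\]
Both are at most $|\varphi_X|$, so $1\le5t\varphi_X^2$. Consequently $\xi:=\sqrt s\,|\varphi_C|$ satisfies $\frac\epsilon2\sqrt{s/(5t)}\le\xi\le1$.

Let $x$ be a $t$-sparse unit vector, let $\bar x$ be its block average, and put $\rho=\|L^\alpha x\|$. Then
\[
\rho^2\ge\|x-\bar x\|^2+\ip{x}{\varphi}^2 .
\]
The support of $x$ covers at most half the volume of $X$ and at most half that of $Z$. By Cauchy--Schwarz, $\|\bar x\one_{X\cup Z}\|\le\|x-\bar x\|$. Hence $\|x-\bar x\one_C\|\le\sqrt2\rho$, and
\[
\rho\ge|\ip{x}{\varphi}|\ge(1-\sqrt2\rho)\,\xi-\sqrt2\rho .
\]
It follows that $\rho\ge\xi/4\ge\frac\epsilon{18}\sqrt{s/t}$. \qed
\end{appendices}

\end{document}
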